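\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Codes with few repeated differences\\ and the limits of upper bounds for \(B_2\) codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known upper bounds on the rate of \(B_2\) codes that are based on counting differences remain valid when each nonzero difference may occur up to \(g\) times, for any fixed \(g\). For binary constant-weight codes of relative weight \(\alpha\to0\), we determine to second order the best bound with this property. The supremum over \(g\) of the optimal rates is
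\[
\tfrac23h(\alpha)-\eta\alpha+o(\alpha),\qquad \eta=\tfrac13h(\tfrac13)\approx0.3061,
\]
where \(h\) is the binary entropy function. The recent bound of Della Fiore equals \(\frac23h(\alpha)+o(\alpha)\), so in this class it can be lowered by \(\eta\alpha+o(\alpha)\) and no further. For each fixed \(g\) we locate the optimal improvement between \(\eta\alpha\) and \((1+1/g)\eta\alpha\), up to \(o(\alpha)\). For \(B_2\) codes, where \(g=1\), this leaves a factor of two. The construction for \(g\ge2\) applies random linear tests to algebraic geometry codes in the sum-rank metric.

We also show that, for every \(q\), there are \(q\)-ary codes of rate greater than \(1/2\) whose difference multiplicity is bounded in terms of \(q\). The largest possible excess over \(1/2\) has order \(1/(\sqrt q\log q)\).
\end{abstract}

\section{Introduction}

We consider codes \(C\subset[0,q-1]^n\), where \([0,q-1]=\{0,1,\dots,q-1\}\), and we add and subtract codewords in \(\mathbb Z^n\). Binary words are identified with subsets of \([n]=\{1,\dots,n\}\). We write \(\log\) for \(\log_2\), \(h\) for the binary entropy function, and \(x_+=\max\{x,0\}\).

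\begin{definition}
A code \(C\) is \emph{\(g\)-thin} if every nonzero \(z\in\mathbb Z^n\) equals \(a-c\) for at most \(g\) ordered pairs \((a,c)\in C\times C\).
\end{definition}

The term comes from the theory of Sidon sets of integers \cite{CHO}. The \(1\)-thin codes are exactly the \(B_2\) codes. Let \(R_{q,g}\) be the supremum of \(\limsup\frac1n\log_q|C|\) over sequences of \(g\)-thin \(q\)-ary codes of lengths \(n\to\infty\). Let \(r_g(\alpha)\) be the same quantity for binary codes of constant weight \(w=\alpha n(1+o(1))\), and put
\[
R_{q,\infty}=\sup_gR_{q,g},\qquad r_\infty(\alpha)=\sup_g r_g(\alpha).
\]

Upper bounds on \(R_{q,1}\) appear in \cite{Lindstrom69,Lindstrom72,CLZ,DFD,DF}, among others. The rate \(r_1(\alpha)\) was introduced by Sima, Li, Shomorony, and Milenkovic \cite{Sima}, who gave an upper bound and a construction of rate \((\frac12+o(1))h(\alpha)\) as \(\alpha\to0\). Della Fiore \cite{DF} then used linear programming to obtain a better upper bound \(\rho(\alpha)\). For fixed \(w\) and \(n\to\infty\), Frankl and F\"uredi \cite{FF} showed that the largest \(B_2\) codes have size of order \(n^{\lceil4w/3\rceil/2}\); see \cite{LSZ} for recent work on related fixed-weight problems.

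The main bounds of \cite{CLZ,Sima,DF} use the \(B_2\) property only to recover a pair of codewords from its difference. For a \(g\)-thin code this step costs a factor \(g\) in a count, or \(\log g\) in an entropy, which does not affect the rate. These results are therefore bounds on \(R_{q,\infty}\) and \(r_\infty(\alpha)\). To see how far such arguments can be pushed, one has to construct large thin codes.

Our main result does this at low weight. Set
\[
\eta=\tfrac13h(\tfrac13)=\tfrac13\big(\log3-\tfrac23\big)\approx0.3061 .
\]
We prove that, for every fixed \(g\ge1\) and as \(\alpha\to0\),
\begin{equation}\label{eq:main}
\tfrac23h(\alpha)-\big(1+\tfrac1g\big)\eta\alpha-o(\alpha)\;\le\; r_g(\alpha)\;\le\; r_\infty(\alpha)\;=\;\tfrac23h(\alpha)-\eta\alpha+o(\alpha).
\end{equation}
We also show that \(\rho(\alpha)=\frac23h(\alpha)+o(\alpha)\). Thus \(\rho\) has the correct leading term, its second term can be lowered by \(\eta\alpha\), and no argument valid for all bounded multiplicities can lower it more. For a fixed \(g\), including \(g=1\), we do not determine the second term exactly.

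The upper bound in \eqref{eq:main} is a short double count in the manner of \cite{FF}. The main work is the lower bound for \(g\ge2\). A code close to the upper bound must nearly attain the Johnson bound at distance about \(2w/3\), while its differences must be spread as evenly as those of a random code. We obtain the first property from algebraic curves and the second from random sampling. The passage from codes over large fields to constant-weight codes goes back to Kautz and Singleton \cite{KS}, and was applied to algebraic geometry codes by Ericson and Zinoviev \cite{EZ}. We start instead from the sum-rank codes of Berardini and Caruso \cite{BC}. These can be evaluated in many directions at each point of the curve, which provides enough randomness to control repeated differences. Our treatment of redundant equations follows an idea from the analysis of randomly punctured codes \cite{GZ}.

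The remaining sections are arranged as follows. Section~II proves the upper bound. Section~III describes the algebraic codes, and Section~IV proves the lower bound. Section~V compares the results with \(\rho(\alpha)\). Section~VI treats unrestricted \(q\)-ary codes by elementary methods and shows that \(R_{q,\infty}-\frac12\) is positive and of order \(1/(\sqrt q\log q)\).

\section{A Johnson-type upper bound}

\begin{lemma}\label{lem:count}
If \(C\subset\{0,1\}^n\) is \(g\)-thin and has constant weight \(w\), then for \(0\le t\le w\),
\[
|C|\binom wt\le\binom n{w-t}+g\binom nt^2 .
\]
\end{lemma}

\begin{IEEEproof}
For a \((w-t)\)-subset \(X\) of \([n]\), let \(d_X\) be the number of codewords containing \(X\). The sum \(\sum_Xd_X(d_X-1)\) counts triples \((X,a,c)\) with \(a\ne c\) and \(X\subset a\cap c\). The two \(t\)-sets \(a\setminus X\) and \(c\setminus X\) determine \(a-c\). They therefore leave at most \(g\) choices for \((a,c)\), and each choice determines \(X\). So the sum is at most \(g\binom nt^2\). To conclude, use \(\sum_Xd_X=|C|\binom wt\) and \(d_X\le1+d_X(d_X-1)\).
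\end{IEEEproof}

Taking \(t=\lfloor\tau n\rfloor\) gives
\begin{equation}\label{eq:J}
r_\infty(\alpha)\le J(\alpha):=\min_{0\le\tau\le\alpha}\Big[\max\{h(\alpha-\tau),2h(\tau)\}-\alpha h(\tau/\alpha)\Big].
\end{equation}
For small \(\alpha\), put \(\zeta=2\alpha/(3\log(1/\alpha))\) and \(\tau=(\alpha-\zeta)/3\), so that \(\alpha-\tau=2\tau+\zeta\). From \(h(x)=x\log(e/x)+O(x^2)\) we get
\begin{align*}
h(\alpha-\tau)&=2h(\tau)-2\tau+\zeta\log(1/\alpha)+o(\alpha)=2h(\tau)+o(\alpha),\\
2h(\tau)&=\tfrac23(\alpha-\zeta)\log(3e/\alpha)+o(\alpha)=\tfrac23h(\alpha)+2\eta\alpha+o(\alpha).
\end{align*}
Since \(\alpha h(\tau/\alpha)=3\eta\alpha+o(\alpha)\), we have proved the upper half of \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
For \(0<\alpha\le\frac12\) we have \(r_\infty(\alpha)\le J(\alpha)\). As \(\alpha\to0\),
\[
r_\infty(\alpha)\le\tfrac23h(\alpha)-\eta\alpha+o(\alpha).
\]
\end{theorem}

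\section{Algebraic geometry codes in the sum-rank metric}

In this section and the next, \(q\) is the size of an auxiliary field and \(Q=q^m\). A \emph{word} is a tuple \(z=(z_1,\dots,z_K)\) of \(\F_q\)-linear maps \(z_j:\F_Q\to\F_Q\). Words form a vector space over \(\F_Q\), with scalars acting on the values. The following lemma is a special case of the construction in \cite{BC}. We include a proof in the form that we need.

\begin{lemma}\label{lem:AG}
Let \(q\ge49\) be a square prime power and let \(m\ge2\). There are arbitrarily large \(K\) such that, for each \(1\le k\le mK\), some \(\F_Q\)-linear space \(\cL\) of words satisfies \(\dim_{\F_Q}\cL\ge k-8mK/\sqrt q\) and
\begin{equation}\label{eq:corank}
\sum_{j=1}^K\dim_{\F_q}\ker z_j<k\qquad\text{for all }z\in\cL\setminus\{0\}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By \cite{GS}, there are function fields \(F/\F_q\) of genus \(\gamma\to\infty\) with \((\sqrt q-1+o(1))\gamma\) rational places. The other facts about function fields used here are standard \cite{Stichtenoth}.

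Fix a rational place \(P_0\) and an integer \(\nu\equiv1\pmod m\) with \(2\gamma\le\nu<2\gamma+m\). By Riemann--Roch, some \(x\in F\) has pole divisor \(\nu P_0\). Let \(P_1,\dots,P_K\) be the rational places that are neither zeros nor poles of \(x\). For large \(\gamma\) we have \(K\ge\gamma\sqrt q/2\) and \(\nu\le3\gamma\).

The constant field extension \(F'=F\F_Q\) has genus \(\gamma\). Above each \(P_j\) it has a single place, which is rational and unramified and which we again call \(P_j\). Let \(\Phi\) be the automorphism of \(F'/F\) that raises constants to the power \(q\). It preserves the valuation at each \(P_j\), and \((\Phi f)(P_j)=f(P_j)^q\) when \(f\) is regular at \(P_j\). For \(j\ge1\), choose \(\beta_j\in\F_Q\) whose norm to \(\F_q\) is \(x(P_j)\), and put \(T_j(y)=\beta_jy^q\). Then \(T_j^m=x(P_j)\,\mathrm{id}\).

Set \(B=\lfloor k/m\rfloor-\nu\). To functions \(f_0,\dots,f_{m-1}\) in the Riemann--Roch space \(L(BP_0)\) of \(F'\), associate the word
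\[
z_j=\sum_{s=0}^{m-1}f_s(P_j)\,T_j^s,\qquad 1\le j\le K.
\]
Let \(\cL\) be the image of this \(\F_Q\)-linear map.

Suppose that the \(f_s\) are not all zero. Define an \(m\times m\) matrix \(\Gamma\) over \(F'\) as follows. For \(0\le r,s<m\), the entry in position \((r,\,r+s\bmod m)\) is \(\Phi^rf_s\) if \(r+s<m\), and \(x\,\Phi^rf_s\) otherwise. A term of \(\det\Gamma\) that uses the shift \(s_r\) in row \(r\) contains \(\sum_rs_r/m\) factors \(x\). Its valuation at \(P_0\) is therefore
\[
\sum_r\big(v_{P_0}(f_{s_r})-s_r\nu/m\big).
\]
The numbers \(v_{P_0}(f_s)-s\nu/m\) with \(f_s\ne0\) are distinct modulo \(1\). So exactly one term has least valuation, namely the one using the minimizing shift in every row. Hence \(\det\Gamma\ne0\). Its only possible pole is \(P_0\), of order at most \(mB+(m-1)\nu<k\).

For \(y\in\ker z_j\), the equations \(T_j^rz_j(y)=0\), \(0\le r<m\), say that \((y,T_jy,\dots,T_j^{m-1}y)\) lies in the kernel of \(\Gamma(P_j)\). By the Moore determinant, \(\F_q\)-independent elements \(y\) give \(\F_Q\)-independent vectors. Consequently
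\[
v_{P_j}(\det\Gamma)\ge\dim_{\F_Q}\ker\Gamma(P_j)\ge\dim_{\F_q}\ker z_j ,
\]
and summing over \(j\) gives \eqref{eq:corank}. As \(k\le mK\), this also shows \(z\ne0\), so the map is injective. Riemann's inequality now yields
\[
\dim\cL\ge m(B+1-\gamma)\ge k-4m\gamma\ge k-8mK/\sqrt q .
\]
\end{IEEEproof}

A \emph{direction} is a pair \((j,y)\in[K]\times\F_Q^*\). We call \(j\) its \emph{block}, and \(z_j(y)\) the value of \(z\) at this direction. Directions are \emph{independent} if, within each block, their elements \(y\) are linearly independent over \(\F_q\). By \eqref{eq:corank}, a word of \(\cL\) is determined by its values at any \(k\) independent directions. Any smaller independent family extends to one of size \(k\). Thus
\begin{equation}\label{eq:MDS}
\text{at most \(Q^{(k-s)_+}\) words of \(\cL\) take given values at \(s\) independent directions.}
\end{equation}

\section{Lower bounds for constant-weight codes}

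Throughout this section \(g\) and \(\varepsilon\in(0,\frac16)\) are fixed. We write \(o(w)\) for a quantity whose ratio to \(w\) tends to zero when first the length tends to infinity and then \(\alpha\to0\). Inequalities are asserted for small \(\alpha\) and for lengths that are large in terms of \(\alpha\). In this notation,
\[
\log\binom nw=nh(\alpha)+o(w)=w\log(e/\alpha)+o(w).
\]
We assume \(g\ge2\) until Subsection~\ref{sub:g1}.

\subsection{The random code}

Let \(m=1000g\), and let \(q\) be the least square of a prime such that \(Q=q^m\ge3/\alpha\). By the prime number theorem, \(\alpha Q\to3\) as \(\alpha\to0\). For \(K\) as in Lemma~\ref{lem:AG}, put
\[
w=\lfloor Kq^{-1/4}\rfloor,\qquad n=\lceil w/\alpha\rceil,\qquad \lambda=n/Q=w/3+o(w).
\]
Let \(\theta=\frac23-\frac{3\eta}g-\varepsilon\), which is positive, and put
\[
t=\Big\lfloor\frac w3\Big(1-\frac\theta{\log Q}\Big)\Big\rfloor,\qquad \Delta=w-3t,\qquad k=w-t=2t+\Delta .
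\]
Then \(\Delta\ge0\), \(t=w/3+o(w)\) and \(\Delta\log Q=\theta w+o(w)\). It follows that
\begin{equation}\label{eq:mu}
\mu:=4^{-t}Q^{\Delta}=2^{-(3\eta/g+\varepsilon)w+o(w)} .
\end{equation}
Take \(\cL\) from Lemma~\ref{lem:AG} with this \(k\). Since \((mK/\sqrt q)\log Q=o(w)\), we have \(|\cL|=Q^k2^{o(w)}\).

To each coordinate \(p\in[n]\) assign a \emph{test}, consisting of a direction \((j_p,y_p)\) and a target \(\sigma_p\in\F_Q\). All choices are uniform and independent. For \(a\in\cL\) let
\[
S(a)=\{p\in[n]:a_{j_p}(y_p)=\sigma_p\}.
\]
A set of coordinates is \emph{spread} if its blocks \(j_p\) are distinct. Define
\[
C_0=\{S(a):a\in\cL,\ |S(a)|=w,\ S(a)\text{ is spread}\}.
\]
If \(a\ne c\) and \(S(a)\) is spread, then \eqref{eq:MDS} gives
\begin{equation}\label{eq:packing}
|S(a)\cap S(c)|<k .
\end{equation}
In particular, each member of \(C_0\) comes from just one word. Therefore
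\begin{equation}\label{eq:M}
M:=\E|C_0|=|\cL|\binom nwQ^{-w}\Big(1-\frac1Q\Big)^{n-w}\prod_{r=0}^{w-1}\Big(1-\frac rK\Big)
=|\cL|\binom nwQ^{-w}e^{-\lambda}\,2^{o(w)} .
\end{equation}
Using \(t\log Q=\frac w3(\log(3/\alpha)-\theta)+o(w)\), we obtain
\begin{align}
\log M&=nh(\alpha)-\tfrac w3\log(e/\alpha)-\tfrac w3(\log3-\theta)+o(w)\nonumber\\
&=\tfrac23nh(\alpha)-\big(1+\tfrac1g\big)\eta w-\tfrac\varepsilon3w+o(w).\label{eq:size}
\end{align}
We will make \(C_0\) \(g\)-thin by deleting at most \(M/2\) members on average.

\subsection{One further representation of a difference}

A pair of binary codewords with difference \(1_U-1_V\) has the form \((U\cup X,V\cup X)\), where \(U,V,X\) are disjoint, \(|U|=|V|=i\) and \(|X|=w-i\). If \(C_0\) contains two pairs with the same nonzero difference, then \eqref{eq:packing} gives \(|X|<k\) and \(|U|<k\). So we only consider
\[
t<i<k,\qquad \delta:=i-t .
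\]

For such sets, let \(Z(U,V,X)\) be zero unless \(U\cup X\) and \(V\cup X\) are both spread. If they are, let it be the number of pairs \((a,c)\) of distinct words of \(\cL\) with \(U\cup X\subset S(a)\) and \(V\cup X\subset S(c)\). Let \(\omega\) be the number of \(p\in V\) for which some \(p'\in U\) has \(j_{p'}=j_p\) and \(y_{p'}\in\F_qy_p\). We will use the inequality
\begin{equation}\label{eq:binom}
\binom NI\le q^I(1+1/q)^N\le q^Ie^{N/q}.
\end{equation}

\begin{lemma}\label{lem:ext}
Let \(X\) be the disjoint union of \(Y\) and \(X'\), with \(|Y|=b\) and \(|X'|=\ell\). Conditionally on any values of the tests outside \(X'\),
\[
\E\,Z(U,V,X)\le(2w+1)\,e^{w/q}\;Q^{-2\min\{t,\ell\}}\;q^{5\delta+2b+2\omega}.
\]
\end{lemma}

\begin{IEEEproof}
Note that \(\ell=2t+\Delta-\delta-b\) and \(k-i-b=\ell-t\). We may assume that \(U\cup Y\) and \(V\cup Y\) are spread and that the affine space
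\[
\cA=\{(a,c)\in\cL^2:U\cup Y\subset S(a),\ V\cup Y\subset S(c)\}
\]
is nonempty. By \eqref{eq:MDS}, its dimension over \(\F_Q\) is at most \(D:=2(\ell-t)_+\).

Reveal the directions of \(X'\), but not the targets. Each \(p\in X'\) gives a linear equation \((a-c)_{j_p}(y_p)=0\). Let \(\cA'\subset\cA\) be the solution set of these \(\ell\) equations. For \(0\le d\le D\), let \(\mathcal E_d\) be the event that \(U\cup X\) and \(V\cup X\) are spread, \(\dim\cA'=d\), and \(\cA'\) contains a pair with \(a\ne c\). A pair in \(\cA'\) matches all targets of \(X'\) with probability \(Q^{-\ell}\), so
\begin{equation}\label{eq:EZ}
\E\,Z(U,V,X)\le\sum_{d=0}^DQ^{d-\ell}\,\mathbb P(\mathcal E_d).
\end{equation}
Fix \(d\) with \(\mathbb P(\mathcal E_d)>0\), and put \(I=(\ell-D+d)_+\le\ell\).

\smallskip\noindent
\emph{Step 1: an upper bound on \(I\).}
Suppose that \(\mathcal E_d\) occurs. For \((a,c)\in\cA'\), the word \(z=a-c\) vanishes at the \(w-i\) independent directions of \(X\). By \eqref{eq:MDS}, there are at most \(Q^\delta\) possibilities for \(z\). Given \(z\), the values of \(a\) are prescribed at the directions of \(U\cup V\cup Y\), which include \(2i+b-\omega\) independent ones. As \(k-2i=\Delta-2\delta\), this shows
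\[
d\le\delta+(\Delta-2\delta-b+\omega)_+ .
\]
Moreover, \(\ell-D\le2t-\ell=\delta+b-\Delta\). Since \(\Delta\ge0\), we conclude that
\begin{equation}\label{eq:I}
I\le\max\{2\delta+b-\Delta,\ \omega\}\le2\delta+b+\omega .
\end{equation}

\smallskip\noindent
\emph{Step 2: redundant equations are unlikely.}
On \(\mathcal E_d\), at most \(D-d\) of the \(\ell\) equations suffice to define \(\cA'\) inside \(\cA\). Hence there is a set \(W\subset X'\) of size \(I\) such that the equations of \(X'\setminus W\) already define \(\cA'\).

Fix \(W\) and condition on the directions of \(X'\setminus W\). For \(\mathcal E_d\) to occur with this \(W\), the set \(X\setminus W\) must be spread, and the equations of \(X'\setminus W\) must have a solution in \(\cA\) with \(z=a-c\ne0\). Fix one such \(z\), depending only on the conditioning. Then \(z\) must also vanish at the directions of \(W\), whose blocks must be distinct from each other and from those of \(X\setminus W\).

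Write \(\kappa_j=\dim_{\F_q}\ker z_j\). Each of the \(w-i-I\) blocks of \(X\setminus W\) has \(\kappa_j\ge1\). By \eqref{eq:corank}, the blocks of \(W\) must therefore satisfy
\[
\kappa_{j_p}\ge1\quad(p\in W),\qquad \sum_{p\in W}\kappa_{j_p}\le k-(w-i-I)=\delta+I .
\]
Fewer than \(k\) blocks have \(\kappa_j\ge1\), so there are at most \(k^I\le K^I\) such assignments of blocks. The probability that a given assignment occurs and that \(z\) vanishes at all directions of \(W\) is
\[
\prod_{p\in W}\frac{q^{\kappa_{j_p}}-1}{K(Q-1)}\le\frac{q^{\delta+I}}{(KQ)^I}.
\]
Summing over assignments and over \(W\), and using \eqref{eq:binom}, we get
\[
\mathbb P(\mathcal E_d)\le e^{w/q}\,q^{\delta+2I}\,Q^{-I}.
\]

Finally, \(d-\ell-I\le D-2\ell=-2\min\{t,\ell\}\). Substituting these estimates and \eqref{eq:I} into \eqref{eq:EZ} proves the lemma.
\end{IEEEproof}

\subsection{Expurgation}

For \(1\le s\le g\), a \emph{fan of order \(s\)} is a tuple \((U,V,X_0,\dots,X_s)\) in which the \(X_r\) are distinct and each \((U,V,X_r)\) is as above. Its \emph{parameters} are \(i\) and the overlaps
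\[
b_r=|X_r\cap(X_0\cup\dots\cup X_{r-1})|,\qquad 1\le r\le s.
\]
Put \(\ell_r=w-i-b_r\). The fan is \emph{present} if all the sets \(U\cup X_r\) and \(V\cup X_r\) belong to \(C_0\).

\begin{lemma}\label{lem:fans}
Uniformly in the parameters, the expected number of present fans of order \(s\) with given parameters is at most
\[
2^{o(w)}\,M\binom wiQ^\delta\prod_{r=1}^s\Big[\mu\,(q^6/Q)^{\delta+b_r}\,Q^{2(t-\ell_r)_+}\Big].
\]
\end{lemma}

\begin{IEEEproof}
Fix a fan, let \(\Omega\) be the union of its sets, and write \(Z_r=Z(U,V,X_r)\). If the fan is present, then among the \(Z_0\cdots Z_s\) tuples of words counted by these variables there is one consisting of \(2s+2\) distinct words, none of which passes a test outside \(\Omega\).

A given word passes a test with probability \(1/Q\). By \eqref{eq:corank}, two distinct words both pass it with probability at most \(k/(KQ)\). The tests outside \(\Omega\) are independent of those inside, so Bonferroni's inequality gives
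\begin{align}
\mathbb P(\text{present})&\le\Big(1-\frac{2s+2}Q+\frac{(2s+2)^2k}{KQ}\Big)^{n-|\Omega|}\E[Z_0\cdots Z_s]\nonumber\\
&\le2^{o(w)}e^{-(2s+2)\lambda}\,\E[Z_0\cdots Z_s].\label{eq:present}
\end{align}
Here we used \(k/K\le q^{-1/4}\) and \(|\Omega|\le(2s+2)w\).

Apply Lemma~\ref{lem:ext} to \(Z_s,\dots,Z_1\) in turn, with \(X'=X_r\setminus(X_0\cup\dots\cup X_{r-1})\). This is allowed because \(Z_0,\dots,Z_{r-1}\) and \(\omega\) do not depend on the tests in \(X'\). We obtain
\begin{equation}\label{eq:chain}
\E[Z_0\cdots Z_s]\le2^{o(w)}\,\E[Z_0\,q^{2g\omega}]\prod_{r=1}^sQ^{-2\min\{t,\ell_r\}}q^{5\delta+2b_r}.
\end{equation}

Now condition on all directions, with \(X_0\) spread. By \eqref{eq:MDS}, at most \(|\cL|Q^\delta\) pairs of words agree at the directions of \(X_0\). Each pair matches the \(w+i\) required targets with probability \(Q^{-w-i}\). So the conditional mean of \(Z_0\) is at most \(|\cL|Q^{-w-t}\). Next, given the directions of \(U\), the elements of \(V\) contribute to \(\omega\) independently, each with probability at most \(\frac wK\cdot\frac{q-1}{Q-1}\le q/Q\). Since \(m>2g+1\),
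\begin{equation}\label{eq:Z0}
\E[Z_0\,q^{2g\omega}]\le|\cL|Q^{-w-t}\big(1+q^{2g+1}/Q\big)^w=2^{o(w)}|\cL|Q^{-w-t}.
\end{equation}

It remains to count the fans. As \(n=\lambda Q\), the number of choices for \((U,V,X_0)\) is at most
\[
\binom nw\binom wi\frac{n^i}{i!}\le\binom nw\binom wiQ^ie^\lambda .
\]
By \eqref{eq:binom}, the number of choices for each later \(X_r\) is at most
\[
\binom{gw}{b_r}\frac{n^{\ell_r}}{\ell_r!}
=\binom{gw}{b_r}\Big(\frac Q2\Big)^{\ell_r}\frac{(2\lambda)^{\ell_r}}{\ell_r!}
\le2^{o(w)}q^{b_r}\Big(\frac Q2\Big)^{\ell_r}e^{2\lambda}.
\]
Combining these counts with \eqref{eq:M} and \eqref{eq:present}--\eqref{eq:Z0} bounds the expected number by
\[
2^{o(w)}M\binom wiQ^\delta\prod_{r=1}^s(Q/2)^{\ell_r}\,Q^{-2t+2(t-\ell_r)_+}\,q^{5\delta+3b_r}.
\]
The lemma follows because
\[
(Q/2)^{\ell_r}Q^{-2t}=4^{-t}(Q/2)^{\Delta-\delta-b_r}\le\mu\,(q/Q)^{\delta+b_r}.
\]
\end{IEEEproof}

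We delete one member of \(C_0\) from each present fan of the following two kinds.

\smallskip\noindent
\emph{Kind 1: order \(1\), with \(b_1\ge w/(100g)\).}
If such a fan is present, \eqref{eq:packing} gives \(i+b_1<k\), that is, \(\ell_1>t\). We also have \(\mu\le1\), \(\delta+b_1\le w\) and \(Q^{b_1}\ge q^{10w}\). So the bound of Lemma~\ref{lem:fans} is at most
\[
2^{o(w)}M\,2^wq^{6w}Q^{-b_1}\le2^{-w+o(w)}M .
\]

\smallskip\noindent
\emph{Kind 2: order \(g\), with all \(b_r\le w/100\).}
Since \(w-i>t\), we have \(t-\ell_r\le w/100\). If \(\ell_r<t\), then \(\delta>t-b_r\ge0.3w\). In every case, therefore, \(2(t-\ell_r)_+\le\delta/15\). Moreover, \(q^6/Q\le Q^{-0.99}\). From \(\binom wi(\frac13)^i(\frac23)^{w-i}\le1\) and \(t\le w/3\) we get \(\binom wi\le2^{3\eta w+\delta}\). The bound of Lemma~\ref{lem:fans} is thus at most
\[
2^{o(w)}M\,2^{3\eta w}\mu^g\big(2\,Q^{1-0.99g+g/15}\big)^\delta\le2^{-g\varepsilon w+o(w)}M,
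\]
where we used \(g\ge2\) and \eqref{eq:mu}.

\smallskip
There are only polynomially many choices of parameters, so the expected number of deletions is at most \(M/2\). A difference with \(g+1\) representations in the remaining code would give a surviving fan of order \(g\). This fan is not of Kind~2, so two of its sets \(X_r\) share more than \(w/(100g)\) elements. These two sets give a surviving fan of Kind~1, a contradiction. Hence there is a \(g\)-thin code of weight \(w\) with at least \(M/2\) codewords, where \(M\) satisfies \eqref{eq:size}.

\subsection{The case \(g=1\)}\label{sub:g1}

The estimate for Kind~2 needs \(g\ge2\). For \(g=1\) the corresponding rate has a simpler proof. We pull back a Sidon set under a random additive map, in the spirit of \cite{KSS,FF}, and then expurgate.

Let \(w=\lfloor\alpha n\rfloor\) and \(i_0=\lfloor(\frac23-\varepsilon)w\rfloor\ge w/2\). Put \(A=\binom w{i_0}^2n^w/w!\), and choose an odd prime \(P\) with \(8wA\le P^3\le64wA\). Define
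\[
\pi(a)=\pi_0+\sum_{p\in a}\pi_p ,
\]
where \(\pi_0,\dots,\pi_n\) are independent and uniform in \(\F_P^2\). Three distinct binary vectors are affinely independent over \(\F_P\), so their images are independent and uniform. Let \(C_0\) now consist of the \(w\)-sets whose image lies in the Sidon set \(\{(x,x^2):x\in\F_P\}\).

Suppose that \(a+a'=c+c'\) in \(C_0\) with \(\{a,a'\}\ne\{c,c'\}\). The four sets are then distinct. By the Sidon property we may assume \(\pi(a)=\pi(c)\), and comparing coordinates gives \(a\setminus c\subset c'\). Accordingly, call \(a\in C_0\) \emph{bad} if there is a \(w\)-set \(c\ne a\) with \(\pi(c)=\pi(a)\) for which either \(|a\setminus c|\le i_0\), or \(|a\setminus c|>i_0\) and some \(c'\in C_0\setminus\{a,c\}\) contains \(a\setminus c\). Removing the bad sets leaves a \(B_2\) code.

Given \(a\in C_0\), the probability that \(a\) is bad is at most
\[
\frac{2^w}{P^2}\binom n{i_0}+\frac1{P^3}\sum_{i>i_0}\binom wi\binom ni\binom n{w-i}.
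\]
The first term is \(\alpha^{\varepsilon w}2^{O(w)}\), with an absolute implied constant, and so is at most \(1/4\). The second is at most \(wA/P^3\le1/8\), because \(\binom ni\binom n{w-i}\le\binom win^w/w!\). So there is a \(B_2\) code \(C\) with \(|C|\ge\binom nw/(2P)\), that is,
\begin{equation}\label{eq:size1}
\log|C|\ge\tfrac23nh(\alpha)-\tfrac23h(\tfrac13+\varepsilon)\,w+o(w).
\end{equation}

We now divide \eqref{eq:size} and \eqref{eq:size1} by \(n\) and recall that \(\varepsilon\) is arbitrary. This proves the first assertion below. The second follows from Theorem~\ref{thm:upper}, since \(r_\infty\ge r_g\) for every \(g\).

\begin{theorem}\label{thm:main}
For every fixed integer \(g\ge1\), as \(\alpha\to0\),
\[
r_g(\alpha)\ge\tfrac23h(\alpha)-\Big(1+\frac1g\Big)\eta\alpha-o(\alpha).
\]
Consequently, as \(\alpha\to0\),
\[
r_\infty(\alpha)=\tfrac23h(\alpha)-\eta\alpha+o(\alpha).
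\]
\end{theorem}

\section{Comparison with the linear-programming bound}

For \(\alpha\le\frac12\), the bound of \cite{DF} is \(\rho(\alpha)=h(\beta)\), where \(\beta\in[0,\alpha]\) solves
\[
h(\beta)=\Psi_\alpha(\xi),\qquad \xi=\frac{\alpha(1-\alpha)-\beta(1-\beta)}{1+2\sqrt{\beta(1-\beta)}}.
\]
After expanding the entropies, the function \(\Psi_\alpha\) defined there takes the form
\[
\Psi_\alpha(\xi)=h(\alpha)-\frac{1-2\xi}2\,h\Big(\frac{\alpha-\xi}{1-2\xi}\Big).
\]
As \(\alpha\to0\) we have \(\xi=\alpha-\beta+O(\alpha^{3/2})\), and hence \((\alpha-\xi)/(1-2\xi)=\beta+O(\alpha^{3/2})\). Since \(|h(x)-h(y)|\le h(|x-y|)\), the equation for \(\beta\) becomes
\[
h(\beta)=h(\alpha)-\tfrac12h(\beta)+O\big(\alpha^{3/2}\log(1/\alpha)\big).
\]
Thus \(\rho(\alpha)=\frac23h(\alpha)+o(\alpha)\), and Theorems~\ref{thm:upper} and~\ref{thm:main} give the following.

\begin{proposition}
For every fixed \(g\ge1\), as \(\alpha\to0\),
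\[
\eta-o(1)\le\frac{\rho(\alpha)-r_g(\alpha)}\alpha\le\Big(1+\frac1g\Big)\eta+o(1),
\qquad
\frac{\rho(\alpha)-r_\infty(\alpha)}\alpha\to\eta .
\]
\end{proposition}

For \(B_2\) codes of small enough relative weight, the true rate therefore lies below \(\rho(\alpha)\) by between \(0.306\alpha\) and \(0.613\alpha\). Our lower bounds are asymptotic, and we have not tried to make them effective at moderate weights. The upper bound \eqref{eq:J} is explicit, and Table~\ref{tab:num} shows that it is already below \(\rho(\alpha)\) at \(\alpha=0.1\).

\begin{table}[t]
\centering
\caption{Upper bounds on the rate of constant-weight \(B_2\) codes, to four decimal places.}
\label{tab:num}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lcccc@{}}
\toprule
 & \(\alpha=0.01\) & \(0.02\) & \(0.05\) & \(0.1\)\\
\midrule
\(J(\alpha)\), Theorem~\ref{thm:upper} & \textbf{0.0509} & \textbf{0.0885} & \textbf{0.1769} & \textbf{0.2861}\\
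\(\rho(\alpha)\), Della Fiore~\cite{DF} & 0.0524 & 0.0908 & 0.1799 & 0.2880\\
\bottomrule
\end{tabular}
\end{table}

\section{Bounds for \(q\)-ary thin codes}

Here \(q\ge2\) is again the alphabet size. The best known lower bound on \(R_{q,1}\) is \(\frac12\). The standard deletion method shows that a bound valid for all thin codes cannot reach this value. Put
\[
\Sigma_{q,g}=\sum_{|z|<q}\Big(1-\frac{|z|}q\Big)^{g+1}\le1+\frac{2q}{g+2}.
\]
There are \((q^{g+1}\Sigma_{q,g})^n\) tuples \((a_0,c_0,\dots,a_g,c_g)\) of vectors in \([0,q-1]^n\) for which all the differences \(a_r-c_r\) are equal.

Select each vector independently with probability \(M/q^n\), where now \(M=\frac12(q^{g+1}/\Sigma_{q,g})^{n/(2g+1)}\). The expected number of such tuples formed by \(2g+2\) distinct selected vectors is at most
\[
M^{2g+2}\big(\Sigma_{q,g}/q^{g+1}\big)^n\le M/2 .
\]
Deleting one vector from each tuple leaves at least \(M/2\) vectors for some outcome. At least a fraction \(1/(nq^2)\) of them have the same Euclidean norm. A sphere contains no three distinct collinear points, so on it two different pairs with the same nonzero difference are disjoint. These vectors therefore form a \(g\)-thin code.

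For an upper bound we use the window argument of Erd\H{o}s and Tur\'an \cite{ET}, as applied to vectors by Lindstr\"om \cite{Lindstrom72}. Let \(C\) be \(g\)-thin, and put \(u=\lceil\sqrt q\rceil+1\) and \(L=q+u-1\le u^2\). For \(x\in[0,L-1]^n\), let \(d_x\) be the number of \(a\in C\) with \(x-a\in[0,u-1]^n\). Then \(\sum_xd_x=|C|u^n\), and \(\sum_xd_x(d_x-1)\le gu^{2n}\) as in Lemma~\ref{lem:count}. By Cauchy--Schwarz,
\[
|C|^2\le|C|(L/u)^n+gL^n\le|C|L^{n/2}+gL^n,
\]
so \(|C|\le(g+1)L^{n/2}\).

Finally, \(\Sigma_{q,g}\to1<\sqrt q\) as \(g\to\infty\), and the choice \(g=\lceil2e\sqrt q\rceil\) gives \(\Sigma_{q,g}\le1+\sqrt q/e\). We have proved the following.

\begin{theorem}
For all \(q\ge2\) and \(g\ge1\),
\[
\frac12+\frac1{2g+1}\log_q\frac{\sqrt q}{\Sigma_{q,g}}\le R_{q,g}\le\frac12\log_q\big(q+\lceil\sqrt q\rceil\big).
\]
In particular, \(R_{q,\infty}>\frac12\) for every \(q\), and as \(q\to\infty\),
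\[
\frac{1-o(1)}{4e\sqrt q\,\ln q}\le R_{q,\infty}-\frac12\le\frac{1+o(1)}{2\sqrt q\,\ln q}.
\]
\end{theorem}

For binary codes this gives \(R_{2,2}\ge0.5356\) and \(R_{2,3}\ge0.5471\), against the upper bound \(0.5753\) of \cite{CLZ}. A proof that binary \(B_2\) codes have rate below \(0.5356\) would thus have to fail as soon as each difference may occur twice. For \(q=9\) we get \(R_{9,11}\ge0.5124\), which limits in the same way any improvement of the value \(0.55792\) obtained in \cite{DF}.

\end{document}
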